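# Wave-Energy Balance using a Difference of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Pehle and Slotine relax the maximum principle of optimal control into a system of counter-propagating waves. Their main theorem is an exact energy balance, in which neither the drift of the controlled system nor the variation of the metric appears. We prove it by restricting the Hamiltonian to a plane and factoring a difference of squares. The argument is one chain of three scalar equalities. It uses no block form of the linearized dynamics and never forms the drift term. The same factorization gives their covariant balance on a Riemannian manifold, now for an arbitrary Hamiltonian.

## 1 Introduction

Backpropagation solves a boundary value problem, with the state prescribed at the input and the costate at the output. Pehle and Slotine [2026] replace this problem by a wave system that evolves in an auxiliary time. The stability of their construction rests on the *wave-energy balance*, their Theorem 2.1: a perturbation gains or loses energy only through the two ends of the domain and through the diagonal blocks of the Hessian of the Hamiltonian.

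Their proof expands the linearized flow in the four Hessian blocks, substitutes the result into the derivative of the energy, and cancels the two drift terms by transposition. The drift thus occupies much of the calculation, although it is absent from the answer.

The expansion can be avoided. Give the state perturbation an amplitude $a$ and the costate perturbation an amplitude $b$. Perturbing both together is the operator $\partial_a+\partial_b$. Descending in the state while ascending in the costate brings in $\partial_a-\partial_b$. The power absorbed in the bulk is their product $\partial_a^2-\partial_b^2$ applied to the Hamiltonian.

This observation gives the following:

1. **A Scalar Proof:** We prove the full theorem, for nonlinear Hamiltonians and spatially varying metrics, using calculus in two real variables (Theorem 2.1).
2. **Curved State Spaces:** The same step gives the covariant balance of Pehle and Slotine [2026, Appendix J], without their restriction on the form of the Hamiltonian (Theorem B.1).

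## 2 Energy Balance as a Difference of Squares

We first fix the flow and its perturbations, and then prove the balance.

### 2.1 From the relaxed maximum principle to virtual displacements

Let $t\in[0,T]$ be physical time and $\tau\ge0$ relaxation time. Let $H(x,\lambda,t)$ be the reduced Hamiltonian, with $x,\lambda\in\mathbb R^n$, and let $\Phi(x)$ be the terminal cost. We assume that their derivatives in $(x,\lambda)$ up to second order are continuous in all arguments. Fix a speed $c>0$ and a metric $G(t)=\Theta(t)^\top\Theta(t)$, with $\Theta$ continuous and invertible.

The relaxation evolves a $C^1$ field $y=(x,\lambda)$ by

$$
G\,\partial_\tau x=-c\,r_\lambda,\qquad G^{-1}\partial_\tau\lambda=-c\,r_x,
\tag{1}
$$

where the residuals of the maximum principle are

$$
r_x=\partial_t x-\nabla_\lambda H,\qquad r_\lambda=\partial_t\lambda+\nabla_x H .
\tag{2}
$$

For an expression $F$ in the field, write $\delta F=\frac{\mathrm d}{\mathrm ds}F[y+s\,\delta y]\big|_{s=0}$. A *virtual displacement* of a solution is a $C^1$ field $\delta y=(\delta x,\delta\lambda)$ that preserves (1) to first order:

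$$
G\,\partial_\tau\delta x=-c\,\delta r_\lambda,\qquad G^{-1}\partial_\tau\delta\lambda=-c\,\delta r_x .
\tag{3}
$$

When the boundary ports $x(0)=x_0$ and $\lambda(T)=\nabla\Phi(x(T))$ are imposed, it preserves them as well:

$$
\delta x(0)=0,\qquad \delta\lambda(T)=\nabla^2\Phi\;\delta x(T).
\tag{4}
$$

### 2.2 Wave energy, flux, and damping

The waves of a displacement and their energy are

$$
\delta w_\pm=\tfrac1{\sqrt2}\bigl(\Theta\,\delta x\pm\Theta^{-\top}\delta\lambda\bigr),\qquad
\mathcal E_{\rm wave}(\tau)=\tfrac12\int_0^T\bigl(\|\delta w_+\|^2+\|\delta w_-\|^2\bigr)\,\mathrm dt .
$$

With the Hessians evaluated along the solution, the damping density and the total damping are

$$
\rho=\delta x^\top H_{xx}\,\delta x-\delta\lambda^\top H_{\lambda\lambda}\,\delta\lambda,
\qquad D_\Sigma(\tau)=c\int_0^T\rho\,\mathrm dt .
$$

**Theorem 2.1** (Wave-energy balance; Pehle and Slotine, 2026).

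*(i) Every virtual displacement of a solution of (1) satisfies*

$$
\frac{\mathrm d\mathcal E_{\rm wave}}{\mathrm d\tau}
=\tfrac c2\bigl(\|\delta w_+(0)\|^2-\|\delta w_-(0)\|^2\bigr)
+\tfrac c2\bigl(\|\delta w_-(T)\|^2-\|\delta w_+(T)\|^2\bigr)-D_\Sigma .
\tag{5}
$$

*In particular, there is no contribution from the drift block $H_{x\lambda}$, or from the Lie derivative $\partial_tG+A^\top G+GA$ of the metric along $A=H_{\lambda x}$.*

*(ii) If the ports are imposed and $\Phi$ is convex, both boundary terms in (5) are nonpositive.*

*(iii) If also $H_{xx}\succeq0$ and $-H_{\lambda\lambda}\succeq0$, then $\mathrm d\mathcal E_{\rm wave}/\mathrm d\tau\le0$. The inequality is strict whenever some port provides positive damping, that is, whenever $\rho>0$ at some $t$ or $\delta x(T)^\top\nabla^2\Phi\,\delta x(T)>0$.*

*Proof.* Expanding the square gives $\|\delta w_\pm\|^2=e\pm p$, where

$$
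e=\tfrac12\bigl(\delta x^\top G\,\delta x+\delta\lambda^\top G^{-1}\delta\lambda\bigr),\qquad p=\delta\lambda^\top\delta x .
$$

Fix $(t,\tau)$ and set $h(a,b)=H(x+a\,\delta x,\ \lambda+b\,\delta\lambda,\ t)$. On this plane $h_a-h_b=\delta x^\top\nabla_xH-\delta\lambda^\top\nabla_\lambda H$, and $\delta$ is differentiation along the diagonal $a=b$. Hence (3) and (2) give, at $a=b=0$,

$$
\boxed{\;
-\frac{\partial_\tau e}{c}
=\delta x^\top\delta r_\lambda+\delta\lambda^\top\delta r_x
=\partial_tp+(\partial_a+\partial_b)(\partial_a-\partial_b)h
=\partial_tp+h_{aa}-h_{bb}.\;}
\tag{6}
$$

Since $h_{aa}-h_{bb}=\rho$, integrating over $t$ yields $\mathrm d\mathcal E_{\rm wave}/\mathrm d\tau=c\,p(0)-c\,p(T)-D_\Sigma$, which is (5).

By (4) and convexity, $p(0)=0$ and $p(T)=\delta x(T)^\top\nabla^2\Phi\,\delta x(T)\ge0$, which is (ii). Under the hypotheses of (iii), $\rho$ is continuous and nonnegative, and (iii) follows. ∎

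**Strict decay.** The damping in (iii) must actually be positive, since semidefiniteness alone permits undamped standing waves. A single definite interior port is enough to rule these out. Both facts are proved in Appendix A, and neither is used above.

**State-dependent metrics.** On a Riemannian manifold we build the plane from a geodesic and parallel transport. The factorization is unchanged, and curvature enters only when two covariant derivatives of $\lambda$ are exchanged (Appendix B).

## 3 Physical Interpretation

Equation (6) is a local balance law, with energy density $e$, flux $cp$, and absorbed power $c(h_{aa}-h_{bb})$.

**Lossless drift.** A term $\lambda^\top A(t)x$ in the Hamiltonian is affine in $a$ and in $b$ separately. Both $\partial_a^2$ and $\partial_b^2$ annihilate it, however unstable $A$ may be. The metric occurs only in $e$, which is never differentiated in $t$.

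**Reciprocity.** The only structural property of $H$ used in (6) is that $\partial_a$ and $\partial_b$ commute on $h$. This property cannot be dropped. If $\nabla_\lambda H$ and $\nabla_xH$ in (2) are replaced by arbitrary $C^1$ fields $f$ and $g$, the damping density becomes

$$
\delta x^\top g_x\,\delta x-\delta\lambda^\top f_\lambda\,\delta\lambda+\delta x^\top\bigl(g_\lambda-f_x^\top\bigr)\delta\lambda .
$$

The last term vanishes for all $(\delta x,\delta\lambda)$ exactly when $g_\lambda=f_x^\top$, so that the backward path is the transpose of the forward path. For a Hamiltonian, this condition is $h_{ab}=h_{ba}$.

## 4 Related Work

**Wave variables and energy identities.** The flow (1), Theorem 2.1, and the covariant flow of Appendix B are due to Pehle and Slotine [2026]. They build on the wave variables of Niemeyer and Slotine [1991] and the virtual displacements of Lohmiller and Slotine [1998]. Their Appendix A contains the only earlier proof of the theorem that we know. We keep its treatment of the ports. We also keep its pairing of the equations with the displacement, which is the classical energy method for symmetric systems [Friedrichs, 1958].

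**Saddle-point dynamics.** Descent–ascent flows go back to Arrow et al. [1958], and the monotonicity of the associated operator to Rockafellar [1970]. Nguyen et al. [2018] derive the finite-dimensional balance for linear constraints from the block variational equations. Wensing and Slotine [2018] treat Riemannian metrics. Closest to our argument is the proof of Proposition 9 of Holding and Lestas [2017], who differentiate the paired gradient along a segment, expand it into four Hessian terms, and cancel two. We recognize the paired gradient as $(\partial_a-\partial_b)h$ and factor instead. The factorization itself is d'Alembert's.

**Port-Hamiltonian optimizer dynamics.** Gernandt and Schaller [2025], van der Schaft [2026], and Iftime and van der Schaft [2026] study a related primal–dual flow that keeps the control as a variable. They obtain dissipation by splitting the generator into skew-adjoint and monotone parts, and go on to study convergence. Their optimal control problems have linear dynamics and convex costs, whereas (5) assumes neither.

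## 5 Discussion

The proof uses the product and chain rules, equality of mixed partial derivatives, and one integration. It removes two steps from the original: expanding the linearized system in Hessian blocks, and identifying and cancelling the drift terms. Only the two second derivatives that occur in the statement are ever computed.

The original proof is already short, so in flat space the saving is a few lines. It is larger on a manifold. There the original differentiates both gradients of a particular Hamiltonian term by term, and then cancels mixed terms involving the covariant derivatives of the drift and the control compliance. The factorization replaces that calculation for all Hamiltonians at once.

## 6 Limitations

As in the original theorem, we consider classical solutions for as long as they exist. Decreasing energy does not by itself give convergence to an optimum or a rate, and we claim neither. When $H_{xx}$ is indefinite, the balance remains exact but the energy may grow.

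## A Strict decay details

**An undamped mode.** Take $n=1$, $G=1$, $H=0$, $\Phi=0$, and $k=\pi/(2T)$. The displacement

$$
\delta x=\sin(kt)\cos(ck\tau),\qquad \delta\lambda=-\cos(kt)\sin(ck\tau)
$$

satisfies (3) and (4). All the convexity and semidefiniteness conditions hold, yet $\mathcal E_{\rm wave}\equiv T/4$.

**One definite port.** The following is a standard invariance argument; compare van der Schaft [2026, Proposition 3.2].

**Proposition A.1** (Strict decay from one port). *In the setting of Theorem 2.1(iii), let $\tau_1<\tau_2$ and $\mathcal E_{\rm wave}(\tau_1)>0$. Suppose that $H_{xx}\succ0$ throughout $[0,T]\times[\tau_1,\tau_2]$, or that $-H_{\lambda\lambda}\succ0$ throughout it. Then $\mathcal E_{\rm wave}(\tau_2)<\mathcal E_{\rm wave}(\tau_1)$.*

*Proof.* Otherwise the energy is constant on $[\tau_1,\tau_2]$, so $\rho=0$ on the rectangle.

In the first case $\delta x=0$ there. Then (3) and (4) give $\partial_t\delta\lambda=-H_{x\lambda}\delta\lambda$ with $\delta\lambda(T)=0$. In the second case $\delta\lambda=0$, and they give $\partial_t\delta x=H_{\lambda x}\delta x$ with $\delta x(0)=0$.

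In either case, uniqueness for linear ordinary differential equations forces $\delta y=0$ on the rectangle. This contradicts $\mathcal E_{\rm wave}(\tau_1)>0$. ∎

## B The covariant balance for a general Hamiltonian

Let the state lie on a smooth Riemannian manifold, and use the metric to identify covectors with vectors. Write $D$ for the Levi-Civita derivative along a map, and $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ for the curvature. For a smooth Hamiltonian, define the horizontal and vertical gradients by requiring

$$
\tfrac{\mathrm d}{\mathrm ds}H=\langle\nabla_xH,\partial_sx\rangle+\langle\nabla_\lambda H,D_s\lambda\rangle
\tag{7}
$$

along every curve $(x(s),\lambda(s))$ at fixed $t$. The covariant flow is

$$
\partial_\tau x=-c\,(D_t\lambda+\nabla_xH),\qquad D_\tau\lambda=-c\,(\partial_tx-\nabla_\lambda H).
\tag{8}
$$

For a smooth family of solutions indexed by $s$, put

$$
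\delta x=\partial_sx,\qquad \delta\lambda=D_s\lambda,\qquad
e=\tfrac12\bigl(|\delta x|^2+|\delta\lambda|^2\bigr),\qquad p=\langle\delta\lambda,\delta x\rangle .
$$

At fixed $(t,\tau,s)$, let $P_a$ be parallel transport along the geodesic $a\mapsto\exp_x(a\,\delta x)$. For small $a$ and $b$, define

$$
h(a,b)=H\bigl(\exp_x(a\,\delta x),\ P_a(\lambda+b\,\delta\lambda),\ t\bigr).
$$

**Theorem B.1** (Covariant balance). *With the derivatives of $h$ taken at the origin,*

$$
\partial_\tau e+c\,\partial_tp
=-c\,(h_{aa}-h_{bb})
-c\,\langle\lambda,R(\partial_tx,\delta x)\delta x\rangle
-\langle\lambda,R(\partial_\tau x,\delta x)\delta\lambda\rangle .
\tag{9}
$$

*Proof.* By (7),

$$
h_a-h_b=\langle P_a\delta x,\nabla_xH\rangle-\langle P_a\delta\lambda,\nabla_\lambda H\rangle .
$$

The fields $P_a\delta x$ and $P_a\delta\lambda$ are parallel. At the origin, the diagonal $a=b$ has the same phase-space tangent as the family of solutions. Therefore

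$$
\langle\delta x,D_s\nabla_xH\rangle-\langle\delta\lambda,D_s\nabla_\lambda H\rangle
=(\partial_a+\partial_b)(\partial_a-\partial_b)h=h_{aa}-h_{bb}.
\tag{10}
$$

For $\sigma\in\{t,\tau\}$ and any tangent vector $z$, the standard commutation rules and the skew-symmetries of $R$ [Lee, 2018, Chapters 6–7] give

$$
D_s\partial_\sigma x=D_\sigma\delta x,\qquad
\langle D_sD_\sigma\lambda,z\rangle=\langle D_\sigma\delta\lambda,z\rangle+\langle\lambda,R(\partial_\sigma x,\delta x)z\rangle .
$$

Apply $D_s$ to the two equations (8), pair them with $\delta x$ and $\delta\lambda$ respectively, and add. The left sides sum to

$$
\partial_\tau e+\langle\lambda,R(\partial_\tau x,\delta x)\delta\lambda\rangle .
$$

By (10), the right sides sum to

$$
-c\,\bigl(\partial_tp+\langle\lambda,R(\partial_tx,\delta x)\delta x\rangle+h_{aa}-h_{bb}\bigr).
$$

Equating the two gives (9). ∎

**The control-affine case.** For $H=\ell(x)+\langle\lambda,f(x)\rangle-\tfrac12\langle\lambda,S(x)\lambda\rangle$, differentiating along each axis of the plane gives

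$$
h_{aa}=\operatorname{Hess}\ell(\delta x,\delta x)+\langle\lambda,\nabla^2_{\delta x,\delta x}f\rangle-\tfrac12\langle\lambda,(\nabla^2_{\delta x,\delta x}S)\lambda\rangle,
\qquad h_{bb}=-\langle\delta\lambda,S\,\delta\lambda\rangle .
$$

Substitute these and $\partial_tx=f-S\lambda+r_x$ into (9). The two terms containing $f$ combine into the Lie derivative of the connection,

$$
(\mathcal L_f\nabla)(\delta x,\delta x)=\nabla^2_{\delta x,\delta x}f+R(f,\delta x)\delta x .
$$

Integration over $t$ then gives the covariant wave-energy balance of Pehle and Slotine [2026, Appendix J].
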